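# On the Dimension-Free Oracle Complexity of Convex Nonsmooth MINLP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex MINLP problems given by an oracle that returns function values and arbitrary subgradients. The functions are $L$-Lipschitz in the continuous variables, which range over a set of radius $R$. The integer variables range over a finite set $Y$ with Helly number $h$, so $h=2^m$ for a box in $\mathbb Z^m$. Optimality and feasibility are required up to $\varepsilon$.

A regularized extended cutting plane (ECP) method is shown to need at most $h(LR/\varepsilon)^2$ oracle calls, plus a term depending only on $Y$, while storing $h$ aggregated cuts. The number of continuous variables does not enter. For Euclidean balls of high dimension and every fixed $Y$, no deterministic method has a smaller leading constant as $\varepsilon\to0$. No method that stops on a certificate made of aggregated cuts can always store fewer cuts. If the functions are also Lipschitz in the integer variables, a second method makes the additive term logarithmic in their range.

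Finally, we give problems with $O(m)$ variables and accuracy of order $1/m$ that the regularized ECP method solves with $O(m^22^m)$ calls. On them, every outer approximation scheme that sees only NLP solutions, their values and one arbitrary subgradient at each needs $\Omega(3^m/m)$ NLP subproblems. All bounds count oracle calls or stored cuts, not arithmetic operations.

**Keywords:** Convex nonsmooth MINLP; Extended cutting plane algorithm; Bundle method; Outer approximation; Oracle complexity; Helly number

## 1 Introduction

The Extended Cutting Plane (ECP) method [21] and Outer Approximation (OA) [12, 14] solve convex Mixed-Integer NonLinear Programming (MINLP) problems by collecting linearizations. Eronen, Mäkelä and Westerlund [13] asked what happens when gradients are replaced by arbitrary subgradients. They proved that ECP still converges, whereas OA may cycle. OA can be repaired with subgradients that satisfy the KKT conditions [8, 20], and its cycling can be broken by ECP cuts [19]. Regularized variants of the two methods appear in [9, 17].

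For continuous nonsmooth problems much more than convergence is known. About $T=(LR/\varepsilon)^2$ subgradients suffice in any dimension, and this cannot be improved in high dimension [4, 11, 18]. Moreover, a bundle method needs to store only one aggregated cut [16]. These two facts make large problems accessible.

With $n$ continuous and $m$ integer variables, the best general bound that we know from the literature is $O(2^mn(n+m))$ calls times a logarithm [3]. The conjecture of Oertel, which would have improved it, has been disproved [22]. In the other direction, lower bounds for continuous problems transfer with a factor $2^{m-1}$ [2]. Bounds independent of $n$ can be obtained by running a subgradient method in every NLP subproblem, but then $T$ is multiplied by the number of subproblems. To our knowledge, neither the true dimension-free complexity nor the necessary bundle size has been determined.

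Here both are shown to be governed by the Helly number $h$ of the set $Y$ of integer assignments.

- A regularized ECP method that stores $h$ cuts needs at most $h(\lfloor T+r^2\rfloor+1)$ calls, where $r$ is the Euclidean radius of $Y$ (theorem 3.2).
- If the subgradients are also bounded in the integer variables, then for every $\delta\in(0,1]$ a second method needs $(1+\delta)hT$ calls plus a term logarithmic in the range of $Y$ (theorem 4.1).
- On a Euclidean ball with $T>1$ and $n\ge2\lceil T\rceil$, every deterministic method needs $h\lceil T\rceil-1$ calls (theorem 5.1). For $T\ge4$, methods that stop on a certificate of aggregated cuts need $h$ stored cuts (theorem 5.2).
- OA with arbitrary subgradients is exponentially worse. However the integer assignments are chosen, it can need $\Omega(3^m/m)$ NLP subproblems where regularized ECP needs $O(m^22^m)$ subgradients (theorem 6.1).

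Several ingredients are borrowed. The first algorithm is a level method with a fixed center in the spirit of [9]. What is new is the weighting of the two groups of variables, the analysis and the aggregation rule. Optimality certificates with $2^m$ points come from [1, 10]. The potential of section 4 is a logarithmic Laplace transform, as in the entropic barrier [6]. Theorem 5.1 sharpens the construction of [2]. A lower bound of order $3^m$ for exact integer minimization by comparisons was proved in [7].

Section 2 states the problem. Sections 3 and 4 contain the methods, and section 5 the lower bounds. Section 6 compares ECP with OA, and section 7 concludes.

## 2 The optimization problem

We consider the problem

$$\min f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad x\in X,\ y\in Y,\tag{P}$$

where $f,g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are convex, $X$ is nonempty, compact and convex, and $Y\subset\mathbb Z^m$ is nonempty and finite. Several constraints are replaced by their maximum. The optimal value is denoted by $f^*$, with $f^*=+\infty$ if (P) is infeasible.

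An *oracle call* at $z=(x,y)\in X\times Y$ returns the values of $f$ and $g$ and one arbitrary subgradient $\xi=(\xi_x,\xi_y)$ of each. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and assume that $\|\xi_x\|_*\le L$. Only section 4 needs a bound on $\xi_y$. The Euclidean norm is written $|\cdot|$.

Let $\omega:X\to\mathbb R$ be continuous and $1$-strongly convex with respect to $\|\cdot\|$, with $\min_X\omega=0$ and $\max_X\omega\le R^2/2$. In the *Euclidean case*, $X$ is the ball $|x|\le R$, the norm is $|\cdot|$, and $\omega(x)=|x|^2/2$. For a tolerance $\varepsilon>0$ put

$$T=(LR/\varepsilon)^2,\qquad W(x)=2(L/\varepsilon)^2\omega(x).$$

Then $0\le W\le T$ on $X$. If $A$ is affine and $\bar x$ minimizes $W+A$ on a convex set $C\subseteq X$, strong convexity gives

$$W(x)+A(x)\ge W(\bar x)+A(\bar x)+(L/\varepsilon)^2\|x-\bar x\|^2\quad\text{for all }x\in C.\tag{1}$$

**Definition 2.1.** A point $z\in X\times Y$ is an *$\varepsilon$-solution* if $g(z)\le\varepsilon$ and $f(z)\le f^*+\varepsilon$. A method *solves* (P) if it returns an $\varepsilon$-solution or correctly reports infeasibility.

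After a call at $\bar z$, let $\xi$ be the subgradient of $g$ if $g(\bar z)>\varepsilon$, and that of $f$ otherwise. The *cut* at $\bar z$ is the inequality

$$\ell(z):=1+\xi^T(z-\bar z)/\varepsilon\le0.\tag{2}$$

An *aggregated cut* is an inequality $A\le0$, where $A$ is a nonnegative combination of such functions $\ell$. The *incumbent* is a point with the least value of $f$ among the evaluated points with $g\le\varepsilon$.

**Lemma 2.1.** Suppose that no point of $X\times Y$ satisfies all cuts generated so far. If there is an incumbent, it is an $\varepsilon$-solution. Otherwise (P) is infeasible.

**Proof:** There is nothing to prove if (P) is infeasible, so let $z^*$ be optimal. It violates the cut at some $\bar z$, that is, $\xi^T(z^*-\bar z)>-\varepsilon$. If $g(\bar z)>\varepsilon$, the subgradient inequality would give $g(z^*)>0$. Hence $g(\bar z)\le\varepsilon$ and $f(z^*)>f(\bar z)-\varepsilon$. □

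All our algorithms stop in the situation of lemma 2.1 and answer accordingly.

**Definition 2.2.** A set $E\subseteq Y$ is a *hole* if no $y\in Y$ belongs to $\operatorname{conv}(E\setminus\{y\})$. The *Helly number* $h=h(Y)$ is the largest size of a hole.

If $Y$ consists of all integer points of a convex set, then $h\le2^m$, because two points congruent modulo $2$ have their midpoint in $Y$. Equality holds if such a $Y$ contains $\{0,1\}^m$. Linear constraints on $y$ can make $h$ much smaller.

**Lemma 2.2.** If finitely many convex sets in $\mathbb R^m$ have no common point in $Y$, then at most $h$ of them already have none.

**Proof:** See Hoffman [15]. The case of the full lattice is Doignon's theorem [10]. □

**Lemma 2.3.** Marginals of log-concave densities are log-concave. There is an absolute constant $C_0$ such that $(\mathbb E|t|^3)^{1/3}\le C_0\mathbb E|t|$ for every real random variable $t$ with a log-concave density.

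**Proof:** These are the theorems of Prékopa and Borell, see [5]. □

## 3 Regularization of the ECP method

Fix $y^0\in\mathbb R^m$ and let $r=\max_{y\in Y}|y-y^0|$. We first keep all cuts, and then show how to aggregate them.

### 3.1 The basic method

**Algorithm 3.1.**

Step 0. Start with no cuts.

Step 1. Minimize $W(x)+|y-y^0|^2$ over the points of $X\times Y$ that satisfy all cuts. If there is no such point, stop.

Step 2. Call the oracle at the minimizer, add the cut (2) and go to step 1.

**Theorem 3.1.** Algorithm 3.1 solves (P) with at most $h(\lfloor T+r^2\rfloor+1)$ oracle calls.

**Proof:** For the current cuts define

$$k(y)=\min\{W(x)\mid x\in X,\ (x,y)\text{ satisfies all cuts}\},\qquad \Phi(y)=k(y)+|y-y^0|^2,$$

with $\min\emptyset=+\infty$. The function $k$ is convex, and it does not decrease when a cut is added. The optimal value in step 1 is $\min_Y\Phi$, which lies in $[0,T+r^2]$. It therefore suffices to show that, for each integer $t$, at most $h$ iterations have their value in $[t,t+1)$.

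Consider the first such iteration, and let $E=\{y\in Y\mid\Phi(y)<t+1\}$. Suppose that some $y\in Y$ is a convex combination $\sum\lambda_jy^j$ of points in $E\setminus\{y\}$. Distinct integer points are at distance at least $1$, so

$$\Phi(y)\le\sum_j\lambda_j\Phi(y^j)-\sum_j\lambda_j|y^j-y|^2<t.$$

This contradicts $\min_Y\Phi\ge t$. Thus $E$ is a hole and has at most $h$ points.

Every iteration with value in $[t,t+1)$ selects a point $(\bar x,\bar y)$ with $\bar y\in E$. If $(x,\bar y)$ satisfies the new cut, then $\|x-\bar x\|\ge\varepsilon/L$. By (1), the value $\Phi(\bar y)$ increases by at least $1$. Hence each point of $E$ is selected in at most one of these iterations. □

Compactness was used only to bound the values in step 1. For $X=\mathbb R^n$, $Y=\mathbb Z^m$ and $\omega(x)=|x|^2/2$, let $(x^*,y^*)$ be an optimum. It satisfies all cuts until an $\varepsilon$-solution has been evaluated. The same proof therefore finds one within $2^m\big((L|x^*|/\varepsilon)^2+|y^*-y^0|^2+1\big)$ calls.

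### 3.2 Aggregation of cuts

For an affine function $A(x,y)$ put

$$k_A(y)=\min_{x\in X}\{W(x)+A(x,y)\},\qquad \Phi_A(y)=k_A(y)+|y-y^0|^2.$$

The minimizer $x_A$ does not depend on $y$, and $k_A$ is affine. If $k_A(y)>T$, then $A>0$ on $X\times\{y\}$. For $\bar y\in Y$ define the convex set

$$C(A,\bar y)=\{y\mid\nabla\Phi_A(\bar y)^T(y-\bar y)<0\},$$

which does not contain $\bar y$.

**Lemma 3.1.** Let $\bar y\in Y$ and $\Phi_A(\bar y)\ge t$. Let $\ell\le0$ be the cut at $(x_A,\bar y)$, and put $A^+=A+2\ell$. Then every $y\in Y\setminus C(A,\bar y)$ satisfies

$$\max\{\Phi_A(y),\Phi_{A^+}(y)\}\ge t+1.$$

**Proof:** If $y\ne\bar y$, then

$$\Phi_A(y)=\Phi_A(\bar y)+\nabla\Phi_A(\bar y)^T(y-\bar y)+|y-\bar y|^2\ge t+1.$$

For $y=\bar y$, take $x\in X$ and put $s=(L/\varepsilon)\|x-x_A\|$. By (1) and (2),

$$W(x)+A^+(x,\bar y)\ge k_A(\bar y)+s^2+2-2s\ge k_A(\bar y)+1.\qquad\square$$

The next algorithm works in stages $t=0,1,\dots$ and keeps a bundle of records. A record is either a *pending* pair $(A,\bar y)$ or a *finished* function $A$. The *set* of a pending record is $C(A,\bar y)$. The set of a finished record is $\{y\mid\Phi_A(y)<t+1\}$. All these sets are convex. The bundle is *complete* if its sets have no common point in $Y$.

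**Algorithm 3.2.**

Step 0. Set $t=0$ and store the function $A=0$.

Step 1. If $t>T+r^2$, stop. Otherwise replace the bundle by a complete bundle of at most $h$ pending records $(A,\bar y)$, where each $A$ is a stored function, $\bar y\in Y$ and $\Phi_A(\bar y)\ge t$.

Step 2. If no record is pending, set $t=t+1$ and go to step 1.

Step 3. Choose a pending record $(A,\bar y)$ and call the oracle at $(x_A,\bar y)$. Replace the record by the finished records $A$ and $A+2\ell$.

Step 4. If there are $h+1$ records, delete one so that the bundle stays complete. Go to step 2.

The selections in steps 1 and 4 involve only the integer variables and need no oracle calls.

**Theorem 3.2.** Algorithm 3.2 is well defined and solves (P) with at most $h(\lfloor T+r^2\rfloor+1)$ oracle calls. At each call it holds at most $h$ aggregated cuts.

**Proof:** We show by induction that, at the start of stage $t$, every $y\in Y$ has a stored function $A$ with $\Phi_A(y)\ge t$. This is clear for $t=0$.

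Given the claim for $t$, form one pending record $(A,y)$ for each $y\in Y$. These records form a complete bundle, because $y\notin C(A,y)$. By lemma 2.2, at most $h$ of them suffice, so step 1 is possible. Step 3 preserves completeness by lemma 3.1, and step 4 is possible by lemma 2.2.

Each call removes a pending record, so the stage takes at most $h$ calls. When all records are finished, completeness is exactly the claim for $t+1$.

The algorithm stops after $\lfloor T+r^2\rfloor+1$ stages. Every $y\in Y$ then has a stored function $A$ with $k_A(y)>T$. Hence no point of $X\times Y$ satisfies all cuts, and lemma 2.1 applies. □

For $h=1$ the bundle consists of one aggregated cut and the newest cut, as in [16].

## 4 Integer variables with wide ranges

The term $r^2$ is of lower order for fixed $Y$, but it dominates when the integer ranges are wide. We now replace it by a logarithm. In this section we assume that $Y\subseteq[-N,N]^m$ with $N\ge1$, and that the oracle satisfies $\|\xi_y\|_1\le M$ with $M>0$.

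Fix $\beta\in(0,1/10]$ and put

$$B=[-2N,2N]^m,\qquad \rho=\min\{N,\beta\varepsilon/M\},\qquad D=m\log(2N/\rho).$$

A number $\sigma\ge1$, depending only on $\beta$, will be chosen in lemma 4.2.

**Definition 4.1.** A *model* consists of an aggregated cut $A\le0$ and cuts $\ell_1,\dots,\ell_j\le0$, where $j\ge0$. For $y\in B$ its *level* is

$$k(y)=\min\{W(x)+A(x,y)\mid x\in X,\ \ell_i(x,y)\le\beta\text{ for all }i\},$$

and $k=+\infty$ outside $B$. For $\theta\in\mathbb R^m$ let

$$F_\theta(y)=\theta^Ty-\sigma^2\log\left(\frac1{\operatorname{vol}B}\int_B e^{(\theta^Tv-k(v))/\sigma^2}dv\right).$$

The *potential* of the model is $F=\sup_\theta F_\theta$.

The function $k$ is convex and bounded below. Where it is finite, the minimizer $x(y)$ is unique. If $j=0$, the choice $\theta=\nabla k_A$ shows that

$$F\ge k_A.\tag{3}$$

First we bound the potential at points that have not been cut off.

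**Lemma 4.1.** If $(x,y)\in X\times Y$ satisfies $A\le0$ and $\ell_1,\dots,\ell_j\le0$, then $F(y)\le W(x)+\sigma^2D$.

**Proof:** For $u\in[-\rho,\rho]^m$ we have $y+u\in B$ and $\ell_i(x,y+u)\le M\rho/\varepsilon\le\beta$. Thus $k(y+u)\le W(x)+A(x,y+u)$. Restrict the integral to these points, which form the fraction $e^{-D}$ of $B$. Since $A$ is affine, Jensen's inequality gives

$$F_\theta(y)\le W(x)+A(x,y)+\sigma^2D\le W(x)+\sigma^2D$$

for every $\theta$. □

The next lemma shows that a single cut gains almost one unit, whatever the dimensions are.

**Lemma 4.2.** There is $\sigma\ge1$, depending only on $\beta$, with the following property. Take a model for which $\operatorname{dom}k$ has positive volume, and any $\theta$. Let $v$ have density proportional to $e^{(\theta^Tv-k(v))/\sigma^2}$. Let $\ell$ have the form (2) with $\bar z=(\mathbb Ex(v),\mathbb Ev)$ and $\|\xi_x\|_*\le L$. If $k^+$ is the level after adding $\ell$ to the model, then

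$$\mathbb E\,e^{-(k^+(v)-k(v))/\sigma^2}\le e^{-(1-3\beta)/\sigma^2}.$$

**Proof:** Put $l(v)=\ell(x(v),v)-\beta$ and $l_+=\max\{l,0\}$. Since $\ell$ is affine, $\mathbb El=1-\beta$. If $x$ is admissible in the definition of $k(v)$, then (1) and $\|\xi_x\|_*\le L$ give

$$W(x)+A(x,v)\ge k(v)+\big(\ell(x,v)-\beta-l(v)\big)^2.\tag{4}$$

In particular $k^+\ge k+l_+^2$. It is therefore enough to prove that

$$G:=\mathbb E\big[1-e^{-l_+^2/\sigma^2}\big]\ge(1-3\beta)/\sigma^2.\tag{5}$$

The map $v\mapsto x(v)$ is nonlinear, so we must rule out that the mean of $l$ comes from a very rare event. For $v\in B$ define

$$\chi(v,t)=\min_x\big\{W(x)+A(x,v)+(t-\ell(x,v)+\beta)^2\big\},$$

where $x$ runs over the points admissible for $k(v)$. This function is jointly convex. By (4), and by the choice $x=x(v)$,

$$k(v)+\tfrac12(t-l(v))^2\le\chi(v,t)\le k(v)+(t-l(v))^2.$$

Let $t$ be the last coordinate under the log-concave density proportional to $e^{(\theta^Tv-\chi(v,t))/\sigma^2}$. The two Gaussian factors arising from these bounds have integrals $\sigma\sqrt{2\pi}$ and $\sigma\sqrt\pi$, and both are centered at $l(v)$. Integrating first over $t$ gives

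$$\mathbb E|t|^3\ge2^{-1/2}\,\mathbb E|l|^3,\qquad \mathbb E|t|\le2^{1/2}(\mathbb E|l|+\sigma),$$

where the moments of $l$ refer to the original density of $v$.

Put $s=\mathbb El_+$. Then $s\ge1-\beta\ge1/2$ and $\mathbb E|l|\le2s$. Lemma 2.3 now yields

$$(\mathbb E|l|^3)^{1/3}\le2C_0(2s+\sigma)\le8C_0s\sigma.\tag{6}$$

If $G\ge\sigma^{-2}$, then (5) holds. Otherwise let $\tau=\sigma^{9/10}$ and $p=\mathbb P(l>\tau)$. Since $G\ge p\tau^2/(2\sigma^2)$, we have $p\le2\tau^{-2}$. By Hölder's inequality and (6),

$$\mathbb E[l\,;\,l>\tau]\le8C_0s\sigma\,p^{2/3}\le16C_0s\,\sigma^{-1/5}.$$

On the event $l\le\tau$ we have $l_+^2/\sigma^2\le\sigma^{-1/5}$. We use $1-e^{-u}\ge u(1-u)$ and the Cauchy–Schwarz inequality. For $\sigma^{1/5}\ge16C_0$ this gives

$$\sigma^2G\ge(1-\sigma^{-1/5})\big(\mathbb E[l_+\,;\,l\le\tau]\big)^2\ge(1-\sigma^{-1/5})(1-16C_0\sigma^{-1/5})^2(1-\beta)^2.$$

For $\sigma$ large in terms of $\beta$, the right side is at least $(1-\beta)^3\ge1-3\beta$. □

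Fix this $\sigma$ and put $\gamma=1-3\beta$.

**Lemma 4.3.** Suppose that a model satisfies $F(\bar y)\ge\lambda$ at some $\bar y\in Y$. Then a set $H=\{y\mid\theta^T(y-\bar y)\ge0\}$ with the following property can be determined without calling the oracle. After at most one call, and the addition of its cut, the potential is at least $\lambda+\gamma$ on $H$.

**Proof:** If $F(\bar y)=+\infty$, choose $\theta$ with $F_\theta(\bar y)\ge\lambda+\gamma$. No call is needed.

Suppose that $F(\bar y)$ is finite. Then $\bar y$ is an interior point of $\operatorname{dom}k$. Indeed, otherwise some $a\ne0$ satisfies $a^T(v-\bar y)\le0$ on $\operatorname{dom}k$, and dominated convergence gives $F_{sa}(\bar y)\to\infty$ as $s\to\infty$.

Since $\bar y$ is interior, $F_\theta(\bar y)\to-\infty$ as $|\theta|\to\infty$. So a maximizing $\theta$ exists. Its first-order condition says that the random vector $v$ of lemma 4.2 has mean $\bar y$.

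Call the oracle at $(\mathbb Ex(v),\bar y)\in X\times Y$. By lemma 4.2, the new cut raises the affine function $F_\theta$ by at least $\gamma$. On $H$ we had $F_\theta\ge F_\theta(\bar y)\ge\lambda$. □

Let $J=\lceil\sigma^2D/\beta\rceil$.

**Algorithm 4.1.**

Step 0. Set $\lambda=0$. Store one model, with $A=0$ and no cuts.

Step 1. If $\lambda>T$, stop.

Step 2. For $j=0,\dots,J-1$ do the following round. For each $\bar y\in Y$ choose a stored model with $F(\bar y)\ge\lambda+j\gamma$, and determine its set $H$ from lemma 4.3. Select at most $h$ of these sets that cover $Y$. Make the corresponding calls, and keep only the resulting models.

Step 3. Set $\lambda=\lambda+J(1-5\beta)$. Find at most $h$ nonnegative combinations $A$ of the stored inequalities such that $\max_Ak_A\ge\lambda$ on $Y$. Keep only these, as models without cuts, and go to step 1.

**Theorem 4.1.** Let $Y\subseteq[-N,N]^m$, $\|\xi_y\|_1\le M$ and $\delta\in(0,1]$. Algorithm 4.1 with $\beta=\delta/10$ is well defined and solves (P) with at most

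$$h\Big[(1+\delta)T+C_\delta\,m\log(2+NM/\varepsilon)\Big]$$

oracle calls. It stores at most $C_\delta hm\log(2+NM/\varepsilon)$ inequalities. The constant $C_\delta$ depends only on $\delta$.

**Proof:** In step 1 we have $\max_Ak_A\ge\lambda$ on $Y$. By (3), the first round can start. The complements of the sets $H$ are convex and have no common point in $Y$, so lemma 2.2 provides the selection. Lemma 4.3 then provides the condition needed for the next round.

After $J$ rounds, every $y\in Y$ has a model with $F(y)\ge\lambda+J\gamma$. By lemma 4.1, every $(x,y)\in X\times Y$ that satisfies all stored inequalities has

$$W(x)\ge\lambda+J\gamma-\sigma^2D\ge\lambda+J(1-4\beta).$$

Fix $y\in Y$, and let $A$ range over the nonnegative combinations of the stored inequalities. Since $X$ is compact, the minimax theorem gives

$$\sup_Ak_A(y)=\min_{x\in X}\sup_A\{W(x)+A(x,y)\}\ge\lambda+J(1-4\beta).$$

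Thus some $A_y$ satisfies $k_{A_y}(y)\ge\lambda':=\lambda+J(1-5\beta)$. Lemma 2.2, applied to the convex sets $\{k_{A_y}<\lambda'\}$, shows that step 3 is possible. When $\lambda>T$, lemma 2.1 applies.

The total number of rounds is at most $T/(1-5\beta)+J\le(1+\delta)T+J$, and each round makes at most $h$ calls. A model contains at most $J+1$ inequalities. Finally, $J$ is at most $m\log(2+NM/\varepsilon)$ times a constant depending only on $\delta$. □

The calls within a round are independent of each other. With $h$ processors, the number of sequential calls is therefore bounded by the expression in brackets.

## 5 About the optimality of the methods

In this section we are in the Euclidean case, and $E$ is a hole of $Y$ with $h$ points.

**Lemma 5.1.** There are affine functions $c_e$, $e\in E$, and a convex function $b\ge0$ such that $b=0$ on $\operatorname{conv}E$, $b\ge1$ on $Y\setminus E$, $c_e(e)=0$ and

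$$c_e(y)-b(y)\le-\|y-e\|_1\quad\text{for all }y\in\mathbb R^m.\tag{7}$$

**Proof:** Each $e$ is a vertex of $\operatorname{conv}E$. So some affine $c_e$ vanishes at $e$ and satisfies $c_e(y)\le-\|y-e\|_1$ on $E$. By convexity the inequality holds on $\operatorname{conv}E$. Since $Y\cap\operatorname{conv}E=E$, a sufficiently large multiple of the $\ell_1$-distance to $\operatorname{conv}E$ serves as $b$. □

**Theorem 5.1.** Let $T>1$ and $n\ge2\lceil T\rceil$. For every finite $Y$, every deterministic method that solves (P) needs at least $h\lceil T\rceil-1$ oracle calls in the worst case. This holds even if $g=0$ and calls are allowed on all of $X\times\mathbb R^m$.

**Proof:** Put $K=\lceil T\rceil-1<T$ and $\Lambda=5LR$. We use functions

$$f(x,y)=\max\Big\{\Lambda b(y)-LR,\ \max_{e\in E}\big(f_e(x)+\Lambda c_e(y)\big)\Big\},$$

where each $f_e$ is convex and $L$-Lipschitz, with $|f_e|\le LR$ on $X$.

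By (7), the term of $e$ is smaller than the first term unless $\|y-e\|_1<1/2$. This condition holds for at most one $e$, and a call at $(x,y)$ is then *charged* to that $e$. A charged call can be answered from the value and a subgradient of $f_e$ at $x$. Other calls do not involve any $f_e$. Moreover, $f(x,e)=f_e(x)$ for $x\in X$, and $f>0$ on $X\times(Y\setminus E)$.

Let $x^i$ be the continuous part of the $i$-th call charged to $e$. For $i\le K$, choose a unit vector $u^i$ orthogonal to $x^1,\dots,x^i$ and $u^1,\dots,u^{i-1}$, and answer according to

$$f_e(x)=L\max_{j\le i}(u^j)^Tx.$$

From call $K+1$ on, answer according to $f_e(x)=L\max\{0,(u^1)^Tx,\dots,(u^K)^Tx\}$. If no call is charged to $e$, put $f_e=-LR$. All reported values of $f_e$ are nonnegative, and pieces added later vanish at the earlier points. Hence the answers are consistent with the final functions.

Suppose that the method stops after at most $h(K+1)-2$ calls, and treat its output as one more call. The output then has $f\ge0$. Some $e$ has been charged $j\le K$ times. If $j=0$, then $f^*\le-LR<-\varepsilon$. Otherwise the point $x=-Rj^{-1/2}(u^1+\dots+u^j)$ gives

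$$f^*\le-LR/\sqrt j<-\varepsilon.$$

So the output is not an $\varepsilon$-solution. □

For the number of stored cuts we need a class of methods, since a method that enumerates $Y$ with a counter can discard its cuts after each assignment.

**Definition 5.1.** A *cut-certifying method* stores linear inequalities, initially none. After each call it receives one linearization, which is that of $g$ whenever $g>\varepsilon$. It may replace its inequalities by any others that follow from them and the new linearization on $X\times\mathbb R^m$. It stops only when its inequalities have no solution in $X\times Y$.

The algorithms of sections 3 and 4 are of this type.

**Theorem 5.2.** Let $n\ge1$ and $T\ge4$. For every finite $Y$ there is an instance on which a cut-certifying method cannot stop unless, at some call, it holds at least $h$ inequalities besides the new linearization.

**Proof:** Take $f=0$, $\Lambda=5LR$ and

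$$g(x,y)=\max\Big\{\Lambda b(y),\ \max_{e\in E,\,\pm}\big(2\varepsilon\pm Lx_1+\Lambda c_e(y)\big)\Big\}.$$

Then $g\ge2\varepsilon$ on $X\times Y$. Let the oracle linearize one term attaining the maximum. Since $LR\ge2\varepsilon$, every single linearization is satisfied somewhere in each fiber $X\times\{e\}$, $e\in E$.

Let $\bar y$ be the midpoint of two distinct points of $E$. Then $b(\bar y)=0$, and (7) gives $c_e(\bar y)\le-1/2$ for all $e$. So $g\le0$ on $X\times\{\bar y\}$, and all stored inequalities hold there. Consequently a stored inequality can be violated in at most one fiber over $E$.

Consider the first call at which the stored inequalities and the new linearization have no solution in $X\times E$. The new linearization alone excludes no whole fiber. Hence each of the $h$ fibers contains a point violating a stored inequality, and these inequalities are distinct. □

The upper and lower bounds combine as follows.

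**Theorem 5.3.** Consider the Euclidean case with $n\ge2\lceil T\rceil$. The least worst-case number of oracle calls of a deterministic method is

$$(1+o(1))\,h(Y)\,(LR/\varepsilon)^2$$

in each of the following regimes.

(a) The set $Y$ is fixed and $T\to\infty$.

(b) $Y=\{0,\dots,N\}^m$ with $N\ge1$, the subgradients satisfy $\|\xi_y\|_1\le M$ with $M\ge10mLR$, and $m\log(2+NM/\varepsilon)=o(T)$.

**Proof:** Part (a) follows from theorems 3.2 and 5.1.

For (b), apply theorem 4.1 with arbitrarily small fixed $\delta$. In theorem 5.1 take $E=\{0,1\}^m$. Let $c_e$ be the affine function equal to $-\|y-e\|_1$ on the unit cube, and let $b$ be twice the $\ell_1$-distance to the cube. These functions satisfy lemma 5.1, and the resulting instances have $\|\xi_y\|_1\le10mLR$. □

## 6 An example problem for outer approximation

In OA the oracle is consulted only at solutions of the NLP subproblems. An *NLP call* at $y\in Y$ returns a minimizer $x$ of $f(\cdot,y)$ on $X$, the value $f(x,y)$ and one arbitrary subgradient of $f$ at $(x,y)$.

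The cycling found in [13] can be prevented by never repeating an integer assignment. We show that the loss of information behind it cannot be compensated by any rule for choosing the assignments.

Let $Y=\{-1,0,1\}^m$. Choose $s$ so that $Z=\{z\in Y\mid\|z\|_1=s\}$ has at least $3^m/(m+1)$ points. Put

$$w(j)=\frac1{1+\max\{s-j,0\}}.$$

For $z\in Z$ define $w_z(z)=0$ and $w_z(y)=w(\|y\|_1)$ for $y\in Y\setminus\{z\}$. These values can be extended to a convex function, as the next lemma shows.

**Lemma 6.1.** For every $z\in Z$ and $q\in Y$ there is an affine function $a_q$ with $a_q(q)=w_z(q)$ and $a_q\le w_z$ on $Y$.

**Proof:** Take $a_z=0$. For $q\ne z$ let $j=\|q\|_1$. Say that $y\in Y$ *extends* $q$ if $q^Ty=j$. Otherwise $q^Ty\le j-1$.

If $z$ does not extend $q$, take $a_q(y)=w(j)(1-j+q^Ty)$. This equals $w(j)\le w_z(y)$ at the points extending $q$, and is nonpositive elsewhere on $Y$.

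If $z$ extends $q$, put $d=s-j\ge1$ and

$$a_q(y)=w(j)\Big(1-\frac{(z-q)^Ty}{d}-2(j-q^Ty)\Big).$$

Then $a_q(q)=w(j)$ and $a_q(z)=0$. Also $a_q(y)\le0$ when $y$ does not extend $q$. If $y\ne z$ extends $q$, put $i=\min\{\|y\|_1-j,d\}$. Then $-(z-q)^Ty\le i$, and

$$a_q(y)\le\frac{d+i}{d(d+1)}\le\frac1{d+1-i}=w_z(y).$$

The second inequality is equivalent to $i\le i^2$, which holds for integers. □

**Theorem 6.1.** Let $Y=\{-1,0,1\}^m$, let $X$ be the Euclidean unit ball in $\mathbb R^{9m}$, and let $g=0$, $L=6$ and $\varepsilon=1/(3(m+1))$. There is a family of polyhedral objective functions with the following properties.

(a) Every NLP subproblem has a unique solution, at which exactly two affine pieces are active.

(b) Algorithms 3.1 and 3.2, with $y^0=0$, solve every instance with at most $325(m+1)^22^m$ oracle calls, whichever subgradients are returned.

(c) For a suitable choice of subgradients, any deterministic or randomized method that uses only NLP calls, and solves every instance with probability at least $1/2$, needs at least $3^m/(2(m+1))-1$ NLP calls in the worst case.

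**Proof:** A spherical cap $\{x\mid u^Tx\ge1/2\}$ in $\mathbb R^n$ has normalized measure at most $e^{-n/8}$. Since $e^{9/8}>3$, we can greedily choose unit vectors $u_q\in\mathbb R^{9m}$, $q\in Y$, with pairwise inner products at most $1/2$.

Put $\eta=1/(2m(m+1))$. For $z\in Z$ define

$$v_z(y)=w_z(y)+\eta|y|^2,\qquad b_q(y)=a_q(y)+\eta(2q^Ty-|q|^2).$$

Then $0\le v_z\le2$ on $Y$ and $b_q(q)=v_z(q)$. For $y\in Y\setminus\{q\}$ we have $b_q(y)\le v_z(y)-\eta$. The instances are

$$f_z(x,y)=\max_{q\in Y}\max\Big\{b_q(y)+\frac\eta3(1-u_q^Tx),\ \ v_z(q)+6(u_q^Tx-1)\Big\}.$$

At $(u_y,y)$ both pieces with $q=y$ equal $v_z(y)$. For $q\ne y$ the first piece is at most $v_z(y)-\eta/3$, and the second is at most $-1$. Moreover,

$$f_z(x,y)\ge v_z(y)+\frac\eta3(1-u_y^Tx),$$

so $u_y$ is the unique minimizer on $X$. This proves (a).

All $x$-gradients of the pieces have norm at most $6$. Thus (b) follows from theorems 3.1 and 3.2 with $h=2^m$, $T=324(m+1)^2$ and $r^2=m$.

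For (c), let the NLP call at $y$ return $u_y$, the value $v_z(y)$ and the subgradient $(6u_y,0)$. This answer is the same for all $z\ne y$. We also have

$$v_z(z)\le\frac1{2(m+1)},\qquad v_z(y)\ge\frac1{m+1}\quad\text{for }y\ne z.$$

Hence every $\varepsilon$-solution has integer part $z$.

Fix the random choices of a method that makes at most $t$ calls. Until it calls at $z$, it follows one fixed sequence of assignments and then gives one fixed output. So it succeeds for at most $t+1$ values of $z$. Averaging over $z\in Z$ and over the random choices gives $t+1\ge|Z|/2$. □

## 7 Conclusions

With a suitable regularization, the ECP method with arbitrary subgradients attains the optimal dimension-free oracle complexity. For a fixed set $Y$ and Euclidean balls of high dimension, the integer variables multiply the leading term of the deterministic complexity by exactly the Helly number. The same number is the least bundle size of a cut-certifying method. Schemes that see one arbitrary subgradient at each NLP solution can be slower by a factor exponential in $m$, even at accuracy of order $1/m$.

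The results concern oracle calls and stored cuts. The master and selection problems are themselves integer programs, and algorithm 4.1 also requires integration over log-concave densities. We do not claim that the additive terms in theorems 3.2 and 4.1 are optimal, or that the leading constant is optimal for non-Euclidean norms.
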